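Claude

*Autonomous unpublished manuscript*

========= MATHEMATICS =========

# Newton's Method at Degenerate Minimizers of Convex Functions: A Threshold between Orders Six and Eight

**Abstract**—Newton's method with a fixed step length in $(0,1]$ is studied near the minimizer of a smooth convex function whose largest order of vanishing along a line is $2p<\infty$. If $2p\le 6$, the proportion of points of a sublevel set from which the method converges tends to one as the level tends to the minimum. No regularity condition on the Hessian is needed. For every $2p\ge 8$, there are convex polynomials for which this proportion is exponentially small in the dimension at every level. For convex quasi-homogeneous polynomials, a set of orders of vanishing guarantees convergence from almost every point if and only if the halves of these orders are pairwise coprime.

Let $f$ be convex and infinitely differentiable in a small neighborhood $U\subset R^n$ of its minimizer. We place the minimizer at the origin and put $f(0)=0$. We assume throughout that the restriction of $f$ to each line through the origin has a zero of finite order. This holds, for example, if $f$ is analytic and the minimizer is isolated. The largest of these orders is denoted by $2p$. It is also the least exponent in Lojasiewicz's inequality $f(x)\ge c\|x\|^{2p}$. Newton's method with a fixed step length $\gamma\in(0,1]$ is

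$$x_{k+1}=\psi(x_k),\qquad \psi(x)=\psi_f(x)=x-\gamma f''(x)^{-1}f'(x). \tag{1}$$

For $p=1$, it converges from every nearby point. For $p\ge2$, the matrix $f''(0)$ is singular. It is asserted in [1] (see also [2]) that, for convex $f$, the inclusion $f'(x)\in\operatorname{Im}f''(x)$ nevertheless holds near the minimizer, and that the method with $\gamma=1$ converges linearly from every nearby point. Example 1 below shows that the inclusion and the convergence estimate of [1] fail already for $p=2$. We therefore ask for which $p$ convexity guarantees convergence from *most* nearby points.

Let $\mathcal A$ be the set of starting points from which the sequence (1) is defined and tends to the origin, and put

$$X_\varepsilon=\{x\in U: f(x)\le\varepsilon\},\qquad \pi_f(\varepsilon)=\frac{\operatorname{vol}(X_\varepsilon\cap\mathcal A)}{\operatorname{vol}X_\varepsilon}.$$

Like the method itself, $\pi_f$ is invariant under linear changes of variables. We prove that $\pi_f(\varepsilon)\to1$ as $\varepsilon\to0$ for every $f$ with $p\le3$, and that this fails for every $p\ge4$. The threshold has an arithmetic source: the numbers $1,2,3$ are pairwise coprime, while $2$ and $4$ are not. The results hold whether the iteration stops at a singular Hessian or continues with the pseudoinverse, as in [1].

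The closest earlier results concern nonlinear equations. Following Reddien [3], Griewank [4] proved linear convergence from a starlike domain of density one at regular singular points; see also [5]. His regularity condition concerns the leading term of the Jacobian along its kernel. For the equation $f'(x)=0$, it fails as soon as $f$ has two different orders of vanishing greater than 2. Particular irregular singular points are studied in [6, 7], and divergent and chaotic behavior is described in [7], without any convexity assumption. For optimization problems, Newton's method can fail near nonisolated minimizers [8], and its continuous version need not converge for convex functions of finite smoothness [9]. Our divergent examples are convex polynomials with a unique minimizer. The normal form in Lemma 1 is due to Schulz [10].

**Example 1.** Let $f(t,y)=t^4+y^2\varphi(t)$, where $\varphi(t)=1+t+t^2+t^3+2t^4$. Then

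$$\det f''=24t^2\varphi+2y^2\big(\varphi\varphi''-2(\varphi')^2\big),\qquad \varphi\varphi''-2(\varphi')^2=12t^2+O(t^3).$$

Hence $f$ is convex near its isolated minimizer $0$, and $p=2$. Being a polynomial, $f$ satisfies the smoothness hypotheses of [1]. At $(0,y)$ with $y\ne0$, the vector $(1,-y)$ lies in the kernel of the Hessian, but its inner product with the gradient $(y^2,2y)$ is $-y^2$. Thus $f'\notin\operatorname{Im}f''$ at these points.

Moreover, the first coordinate of $\psi(t,y)$ is $t-\gamma(8t^3\varphi-2y^2\varphi\varphi')/\det f''$. Along a line $t=\nu y$ with $\nu\neq0$, it tends to $\gamma/(12\nu^2)$ as $y\to0$. So, from a typical point of a small Euclidean ball, even the first step is not small. This is why we measure the starting points in sublevel sets.

**Lemma 1** (Schulz [10]). *There are linear coordinates and even numbers $m_1,\dots,m_n$, with $\max m_i=2p$, having the following property. Assign the weight $\sum a_i/m_i$ to the monomial $x^a$. Then the Taylor series of $f$ has no terms of weight less than 1, and its terms of weight 1 form a convex polynomial $F$ that is positive outside the origin. In particular, near the origin,*

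$$c\sum x_i^{m_i}\le f(x)\le C\sum x_i^{m_i},\qquad c>0. \tag{2}$$

**Proof.** Since $f$ is convex and nonnegative, the sets $V_j=\{v: f(sv)=O(|s|^j)\}$ form a decreasing chain of subspaces. Their intersection is trivial. Choose a basis $e_1,\dots,e_n$ such that each $V_j$ is spanned by a part of it. Let $m_i$ be the order of $f$ along $e_i$; it is even because $f\ge0$. The inequality $f(x)\le\frac1n\sum f(nx_ie_i)$ gives the upper bound in (2).

Put $T_\varepsilon=\operatorname{diag}(\varepsilon^{1/m_i})$. The functions $\varepsilon^{-1}f(T_\varepsilon x)$ are locally bounded as $\varepsilon\to0$. Hence there are no terms of weight less than 1, and these functions converge locally uniformly to $F$. Thus $F$ is convex and nonnegative.

The zero set of $F$ is convex and algebraic, so it is a subspace. It is invariant under $T_\varepsilon$, so it is spanned by eigenvectors of $T_\varepsilon$. If $v$ is an eigenvector with eigenvalue $\varepsilon^{1/m}$, then $v\in V_m\setminus V_{m+1}$ and $F(v)=\lim s^{-m}f(sv)>0$. Therefore the zero set is trivial, which also gives the lower bound in (2). $\square$

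**Definition 1.** The numbers $m_i$ are called the *orders* of $f$, and the maps $T_\varepsilon$ are called *dilations*. The function $f$ is *quasi-homogeneous* if $f=F$ in such coordinates.

The orders are determined by the chain $V_j$. For a quasi-homogeneous function, $\psi$ commutes with dilations.

**Lemma 2.** *Let $2q_1,\dots,2q_r$ be the distinct orders of $f$, and let $x^{(l)}$ be the group of variables of order $2q_l$. If $q_1,\dots,q_r$ are pairwise coprime, then $F=\sum F_l(x^{(l)})$, where $F_l$ is a form of degree $2q_l$ and $\det F_l''\not\equiv0$.*

**Proof.** A monomial of weight 1 with degrees $a_l$ in the groups $x^{(l)}$ satisfies $\sum a_l/q_l=2$. By coprimality, $q_l$ divides $a_l$. So each mixed term of $F$ involves exactly two groups and has degrees $(q_l,q_j)$ in them.

Let $q_l\ge3$ be odd. The Hessian of $F$ with respect to $x^{(l)}$ is the sum of two matrices. The first comes from the mixed terms and has odd degree $q_l-2$ in $x^{(l)}$; the second has degree $2q_l-2$. Replace $x^{(l)}$ by $sx^{(l)}$ and let $s\to\pm0$. Positive semidefiniteness forces the first matrix to vanish, so $x^{(l)}$ occurs in no mixed term.

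At most one $q_j$ is even. Any remaining mixed term therefore couples this group with the variables of order 2, in which it is linear. The Hessian with respect to $x^{(j)}$ is then an affine function of these variables that is positive semidefinite for all their values. Its linear part vanishes, and so does the mixed term.

Finally, let $c>0$ be the minimum of $F_l$ on the unit sphere, attained at $v$. The function $F_l(x)-c\|x\|^{2q_l}$ has a global minimum at $v$, so $F_l''(v)$ is positive definite. $\square$

For a sum of forms as in Lemma 2, Euler's identity shows that a Newton step multiplies $x^{(l)}$ by $1-\gamma/(2q_l-1)$. The groups therefore decay at different rates. As a result, the terms of $f-F$, which are negligible at the start, need not remain so. The next theorem controls them.

**Theorem 1.** *Let $p\ge2$, and suppose that the orders of $f$ belong to $\{2,m,m+2\}$ for some even $m\ge4$. Then $\pi_f(\varepsilon)\to1$ as $\varepsilon\to0$. More precisely, for all $x_0\in X_\varepsilon$ outside a set of volume $o(\operatorname{vol}X_\varepsilon)$, every matrix $f''(x_k)$ is nonsingular and*

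$$\lim_{k\to\infty}\frac{\|x_{k+1}\|}{\|x_k\|}=1-\frac{\gamma}{2p-1}. \tag{3}$$

**Proof.** Put $d=m+2$, and denote the groups of orders $2,m,d$ by $z,y,t$. By Lemma 2, $F=Q(z)+P(y)+R(t)$.

Let $K$ be a compact set on which $\det P''(y)\det R''(t)\ne0$. We prove the conclusion for all $x_0\in T_\varepsilon K$ when $\varepsilon$ is small. This suffices: by (2), the sets $T_\varepsilon^{-1}X_\varepsilon$ lie between two fixed balls, and $K$ can fill all but an arbitrarily small part of the larger one. If the group $y$ or $t$ is absent, we add a dummy variable, equal to 1 on $K$, and the summand $y^m$ or $t^d$. This does not affect the iteration in the other variables.

Put

$$\rho=\|y\|,\quad \tau=\|t\|,\quad \sigma=\rho^{m/2},\quad \eta=\tau^{m/(m-2)}/\rho .$$

Fix $L>0$ and compact subsets $K_1,K_2$ of the unit spheres on which $P''$ and $R''$, respectively, are nonsingular. Consider points at which $\eta$ is small and

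$$\|z\|\le L\sigma,\qquad \rho^m\le L\tau^d,\qquad y/\rho\in K_1,\qquad t/\tau\in K_2. \tag{4}$$

The constants below depend only on $f,L,K_1,K_2$. The second inequality in (4) gives $\tau^{4/(m(m-2))}=O(\eta)$. Hence $\tau$ is small and, since $m\ge4$,

$$\rho/\tau=O(\tau^{2/m})=O(\eta),\qquad \tau^2\le\eta\rho,\qquad \|x\|=O(\tau). \tag{5}$$

Write $f=F+(y,B(t))+E$, where $(y,B(t))$ collects the Taylor terms that are free of $z$, linear in $y$, and of degree $d-1$ in $t$. Take a Taylor monomial of $E$ of degrees $a,b,c$ in $z,y,t$. Define its *size* as $\sigma^a\rho^b\tau^c=\rho^\nu\tau^c$, where $\nu=am/2+b$. Its weight $\nu/m+c/d$ exceeds 1. We claim that

$$\rho^\nu\tau^c=O(\eta\rho^m)\ \ \text{if }\nu\ge1,\qquad \rho^\nu\tau^c\le\tau^{d+1}\ \ \text{if }\nu=0. \tag{6}$$

The cases $\nu=0$ and $\nu\ge m$ are immediate from the weight condition and (5). Otherwise, put $l=m-\nu$, so that $c>l+2l/m$. There are three possibilities.

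- If $l\le m/2-1$, then $c\ge l+1$.
- If $m/2\le l\le m-2$, then $c\ge l+2$.
- If $l=m-1$, then $a=0$ and $b=1$. The value $c=l+2=d-1$ has been removed from $E$, so $c\ge l+3$.

In each case, $c\ge l+2l/(m-2)=lm/(m-2)$. Therefore $\tau^c\le(\eta\rho)^l$, which proves (6).

A derivative of a monomial with respect to $z$, $y$, or $t$ is bounded by a constant times its size divided by $\sigma$, $\rho$, or $\tau$, respectively. The same rule applies to second derivatives. Since $\rho\ge\tau^2$, a Taylor remainder of sufficiently high order satisfies all the resulting bounds. So only finitely many monomials have to be considered.

We seek the solution of $f''(x)s=f'(x)$ in the form

$$s=\Big(z,\ \frac{y}{m-1},\ \frac{t}{d-1}\Big)+(\sigma e_1,\rho e_2,\tau e_3).$$

The first vector solves the Newton system for $F$. Multiply the three block rows of the system by $\sigma/\rho^m$, $\rho/\rho^m$, and $\tau/\tau^d$. The contributions to $f''s-f'$ are then as follows.

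- The polynomial $F$ gives $Q''e_1$, $P''(y/\rho)e_2$, and $R''(t/\tau)e_3$.
- By (6), $E$ gives $O(\eta)(1+\|e\|)$ in the first two rows and $O(\eta\rho^m/\tau^d+\tau)(1+\|e\|)$ in the third.
- The term $(y,B(t))$ gives nothing in the first row and $O(\rho/\tau)(1+\|e\|)$ in the third.

In the second row, the last term need not be small, but its main part cancels, because $B'(t)t/(d-1)=B(t)$. What remains is $O(\omega\|e_3\|)$, where $\omega=\tau^{m+1}/\rho^{m-1}$.

Put $\theta=\eta\rho^m/\tau^d+\rho/\tau$. Since $\tau\le\rho/\tau$, every solution satisfies

$$\|e_3\|\le C\theta(1+\|e\|),\qquad \|e_1\|+\|e_2\|\le C\eta(1+\|e\|)+C\omega\|e_3\|.$$

By (4) and (5), $\theta=O(\eta)$ and $\omega\theta=\eta\rho/\tau+\eta^{m-2}=O(\eta)$. Hence $\|e\|\le C'\eta(1+\|e\|)$. For the homogeneous system, the same estimates give $\|e\|\le C'\eta\|e\|$. Thus $f''(x)$ is nonsingular, $e=O(\eta)$, and the next iterate is

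$$z_+=(1-\gamma)z+O(\eta\sigma),\qquad y_+=\lambda y+O(\eta\rho),\qquad t_+=\mu t+O(\eta\tau), \tag{7}$$

where $\lambda=1-\gamma/(m-1)$ and $\mu=1-\gamma/(m+1)$.

These factors satisfy

$$(1-\gamma)^2<\lambda^m<\mu^{m+2},\qquad \mu^m<\lambda^{m-2}. \tag{8}$$

Indeed, $-\ln(1-\frac{\gamma}{j-1})=\int_0^\gamma\frac{dv}{j-1-v}$. For $0<v<1$, the ratio $\frac{j}{j-1-v}$ strictly decreases in $j\ge2$, and $\frac{j-2}{j-1-v}$ strictly increases.

By (7) and (8), for small $\eta$ the first two inequalities in (4) are preserved, and $\eta_+\le q\eta$ with a constant $q<1$. The directions of $y$ and $t$ change by $O(\eta)$ in one step.

Now choose $L$ so that the first two inequalities in (4) hold on $K$; they are invariant under dilations. Let $K_1,K_2$ be small compact neighborhoods of the directions occurring in $K$. On $T_\varepsilon K$, we have $\eta=O(\varepsilon^{4/(m(m-2)d)})$. As long as (4) holds, the total change of the directions is at most a constant times this initial value. By induction, (4) holds at every iterate if $\varepsilon$ is small, and $\eta\to0$.

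Along the sequence, $\sigma=o(\rho)$ and $\rho=o(\tau)$. By (7), the limit in (3) is therefore $\mu$ if $2p=d$. It is $\lambda$ if $2p=m$, in which case $t$ is a dummy variable. $\square$

When the halves of two orders have a common factor, mixed terms can survive in $F$. Two convex summands may then prescribe different Newton steps for almost the same vector. If the only variable that can reconcile them enters with a small coefficient, it must make a long step. We arrange for this to happen cyclically.

**Theorem 2.** *Let $m<d$ be positive even numbers with $\gcd(m,d)>2$, and let $\gamma\in(0,1]$. There is a convex quasi-homogeneous polynomial on $R^6$ of degree $d$, with orders $m,m,m,d,d,d$, and a nonempty open dilation-invariant set $\Omega$ with the following property. For every $x_0\in\Omega$, all the Hessians along the sequence* (1) *are nonsingular and $\|x_k\|\to\infty$.*

**Proof.** We first construct a function of two variables $v=(t,y)$, on which dilations act by $T_s=\operatorname{diag}(s^{1/d},s^{1/m})$. Put $\alpha=2d/\gcd(m,d)$ and $\beta=m-2m/\gcd(m,d)$. These are positive even numbers with $\alpha/d+\beta/m=1$. Let

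$$h=t^d+y^m,\qquad g=h+\kappa t^\alpha y^\beta,\qquad \kappa>0.$$

For $u>0$, the determinant $D_\kappa(u)=\det g''(1,u)$ satisfies

$$u^2D_\kappa(u)=c_0u^m+\kappa u^\beta(c_1+c_2u^m)-\kappa^2c_3u^{2\beta},$$

where all the $c_i$ are positive and $c_3=\alpha\beta(\alpha+\beta-1)$. The unique positive root $\kappa(u)$ of the right-hand side is at least $(c_1u^{-\beta}+c_2u^{m-\beta})/c_3$. It therefore attains a minimum $\kappa_*$ at some $u_*>0$. For $\kappa<\kappa_*$, the Hessian of $g$ is positive definite off the axes, by evenness and quasi-homogeneity. Hence $g$ is convex.

For $\kappa=\kappa_*$ and $v=(1,u_*)$, we have $g''=\xi\xi^T$, where both coordinates of $\xi$ are positive. Put $W=\operatorname{diag}(1/d,1/m)$. Differentiating the identity $(g',Wv)=g$ gives

$$(I-W)g'=g''Wv=(\xi,Wv)\xi .$$

Since $m\ne d$, the gradient is not parallel to $\xi$. So both coordinates of $\operatorname{adj}(g'')g'=(\xi^\perp,g')\xi^\perp$ are nonzero.

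Put $\phi(u)=\psi_h(1,u)-\psi_g(1,u)$. By the preceding paragraph, $\phi=V_\kappa/D_\kappa$, where $V_\kappa(u)$ is continuous and has nonzero coordinates near $(\kappa_*,u_*)$. Consider

$$\Psi_\kappa(u)=\frac{|\phi_2|}{|\phi_1|^{d/m}}=D_\kappa^{\,d/m-1}\frac{|V_{\kappa,2}|}{|V_{\kappa,1}|^{d/m}} .$$

The polynomial $D_{\kappa_*}$ is not identically zero, so $u_*$ is an isolated zero of $\Psi_{\kappa_*}$. For $\kappa$ slightly less than $\kappa_*$, the positive smooth function $\Psi_\kappa$ therefore has a local minimum $u_0$ near $u_*$. Fix such $\kappa$ and $u_0$, and put

$$\Lambda=\operatorname{diag}\big(\phi_1(u_0),\ \phi_2(u_0)/u_0\big).$$

Then $\Lambda^{-1}\phi(u_0)=(1,u_0)$. For $u$ near $u_0$, a dilation close to the identity takes $\Lambda^{-1}\phi(u)$ to $(1,\Phi(u))$, where $\Phi(u)=u_0\Psi_\kappa(u)/\Psi_\kappa(u_0)$. In particular,

$$\Phi(u_0)=u_0,\qquad \Phi'(u_0)=0. \tag{9}$$

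For small $\delta>0$, define

$$f(v_1,v_2,v_3)=\sum_{i=1}^3\big[g(v_i)+h(v_i+\Lambda T_\delta v_{i+1})\big],\qquad v_4=v_1 .$$

This polynomial is convex, quasi-homogeneous, and invariant under cyclic shifts of the indices. It has the stated degree and orders.

Both coordinates of $\psi_h(1,u_0)$ are positive. Let $\mathcal O$ be an open disk about this point whose closure misses the axes. Let $\Omega_0$ consist of the points

$$v_1=a=(1,u),\quad v_3=T_\delta b,\quad v_2=T_\delta^2c,\qquad |u-u_0|<r,\quad b+\Lambda a\in\mathcal O,\quad \|c\|<L. \tag{10}$$

We choose first $r$, then $L$, and then $\delta$.

Newton's method is invariant under linear changes of variables, so we may compute it in the variables $a=v_1$, $w=\Lambda T_\delta v_2$, $b=T_\delta^{-1}v_3$. In these variables,

$$f=[g(a)+h(a+w)]+\delta\,[g(b)+h(b+\Lambda a)]+\delta^2[g(c)+h(c+\Lambda b)],\qquad c=\Lambda^{-1}T_\delta^{-3}w .$$

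Divide the rows of the Newton system corresponding to $b$ by $\delta$. Since $m\ge4$, each differentiation of the last bracket with respect to $w$ costs a factor $O(\delta^{-3/4})$. The last summand thus contributes $O(\delta^{1/4})$ to every coefficient of the system, including its right-hand side. The second summand contributes $O(\delta)$ to the rows for $a$, and $w=O(\delta^{3/d})$ on $\Omega_0$.

Consequently, as $\delta\to0$, the system converges uniformly in the parameters (10) to a block triangular system that does not involve $c$. Its rows for $a$ and $w$ form the Newton system of $g(a)+h(a+w)$ at $(a,0)$. Its remaining diagonal block is $g''(b)+h''(b+\Lambda a)$. Both diagonal blocks are uniformly positive definite. Hence $f''$ is nonsingular for small $\delta$, and the next iterate satisfies

$$a_+=\psi_g(a)+o(1),\qquad a_++w_+=\psi_h(a)+o(1),\qquad \|b_+\|\le L_0+o(1),$$

where $L_0$ does not depend on $L$ or $\delta$.

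Apply the dilation $T_\delta$ to this iterate. It becomes

$$v_2=A,\qquad v_1=T_\delta a_+,\qquad v_3=T_\delta^2b_+,$$

where

$$A=\Lambda^{-1}w_+=\Lambda^{-1}\phi(u)+o(1),\qquad a_++\Lambda A=\psi_h(a)+o(1).$$

Up to a cyclic shift, this is the form (10), with $(A,a_+,b_+)$ in place of $(a,b,c)$. A further dilation $T_s$, with $s$ close to 1, takes $A$ to $(1,\Phi(u)+o(1))$.

Using (9), choose $r$ so small that, for $|u-u_0|\le r$ and in the limit $\delta\to0$, we have $|\Phi(u)-u_0|\le r/2$, $1/2<s<2$, and $T_s\psi_h(a)\in\mathcal O$. Then take $L=2L_0+1$ and $\delta$ sufficiently small. All the conditions in (10) are reproduced.

Thus $\psi$ sends each point of $\Omega_0$ to a cyclic shift of a point of $\Omega_0$, dilated with parameter $1/(s\delta)>2$. Since $\psi$ commutes with dilations and shifts, the iterates tend to infinity. The open set $\Omega=\bigcup_{s>0}T_s\Omega_0$ has the required property. $\square$

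For the orders 4 and 8, there is an explicit example in three variables.

**Example 2.** Let $g(t,y)=t^8+t^6y+t^4y^2+y^4$. This polynomial is positive outside the origin. It is convex because $g_{yy}\ge0$ and, with $u=y/t^2$,

$$t^{-10}\det g''=u^2(12u+15)^2+407u^2-36u+76>0 .$$

Also, $g''(1,0)^{-1}g'(1,0)=(5/38,\,2/19)$. Consider the convex quasi-homogeneous polynomial

$$f(t_1,t_2,y)=g(t_1,y)+g(t_2,y)+(t_1+\delta t_2)^8+(t_2+\delta t_1)^8 .$$

Let $\Omega$ be the union of the set $\{|t_2|<\delta^{1/2}|t_1|,\ |y|<\delta t_1^2\}$ and its image under the interchange of $t_1$ and $t_2$. To compute a step from $\Omega$, we may assume, by symmetry and dilation, that the point lies in the first set and $t_1=1$.

In the variables $t_1$, $y$, $w=\delta t_2$, the first and second derivatives of the second and fourth summands are $O(\delta)$. The other two summands, $g(t_1,y)+(t_1+w)^8$, have a positive definite Hessian at $(1,0,0)$. Up to errors $O(\delta)$, the next iterate is therefore

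$$t_1=1-\frac{5\gamma}{38},\qquad y=-\frac{2\gamma}{19},\qquad w=\Big(1-\frac\gamma7\Big)-t_1=-\frac{3\gamma}{266}.$$

So the new $t_2$ is of order $1/\delta$, while $t_1$ and $y$ stay bounded. For fixed $\gamma$ and small $\delta$, the iterate lies in the other half of $\Omega$, and $\max|t_i|$ has at least doubled. The method diverges from every point of $\Omega$.

We can now answer the question posed at the beginning.

**Corollary 1.** *Fix $\gamma\in(0,1]$.*

(i) *If $p\le3$, then $\pi_f(\varepsilon)\to1$ as $\varepsilon\to0$. In particular, this holds for every convex polynomial of degree at most 6 with a unique minimizer.*

(ii) *There is $\vartheta<1$ such that, for every $p\ge4$ and $N\ge1$, some convex polynomial in $3N+1$ variables has a unique minimizer, has degree and largest order $2p$, and satisfies $\pi_f(\varepsilon)\le\vartheta^N$ for all $\varepsilon>0$.*

**Proof.** The case $p=1$ is classical. For $p=2,3$, the orders belong to $\{2,4,6\}$, and Theorem 1 applies with $m=4$.

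For (ii), let $f_0$ and $\Omega$ be as in Example 2, and put

$$f=f_0(x^{(1)})+\dots+f_0(x^{(N)})+w^{2p}.$$

The method acts separately on each summand, so it fails if some $x^{(i)}$ lies in $\Omega$.

Write $x^{(i)}=T_{s_i}\zeta_i$ with $f_0(\zeta_i)=1$. In these coordinates, Lebesgue measure on $R^3$ is the product of a measure in $s_i$ and a finite measure on the surface $\{f_0=1\}$. The set $X_\varepsilon$ is defined by the inequality $\sum s_i+w^{2p}\le\varepsilon$. Hence, for a uniformly distributed point of $X_\varepsilon$, the $\zeta_i$ are independent. Each of them lies outside $\Omega$ with probability

$$\vartheta=\frac{\operatorname{vol}(\{f_0\le1\}\setminus\Omega)}{\operatorname{vol}\{f_0\le1\}}<1 .\qquad\square$$

**Corollary 2.** *Fix $\gamma\in(0,1]$ and a set $S$ of positive even numbers. The following are equivalent:*

(a) *method* (1) *converges to the minimizer from almost every point for every convex quasi-homogeneous polynomial that is positive outside the origin and has its orders in $S$;*

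(b) *the numbers $m/2$, $m\in S$, are pairwise coprime.*

**Proof.** Under (b), Lemma 2 represents the polynomial as a sum of forms whose Hessians are nonsingular almost everywhere. At such a point, a step multiplies the group of order $m$ by $1-\gamma/(m-1)\in[0,1)$. This factor is positive for $m>2$, and the Hessian of the quadratic form is constant. So nonsingularity is preserved, and the iterates tend to zero. If (b) fails, Theorem 2 gives a counterexample to (a). $\square$

**Remark 1.** For functions that are not quasi-homogeneous, Theorem 2 shows that condition (b) is still necessary for a set of orders to guarantee $\pi_f(\varepsilon)\to1$. Its sufficiency is proved here only for subsets of $\{2,m,m+2\}$. For more widely separated orders, estimate (6) can fail, and we do not know whether (b) suffices. Corollary 1 does not depend on this question.
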